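\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,times,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informal}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sr}{\mathbf{sr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\RE}{RE}
\def\R{\mathbb{R}}
\def\F{\mathrm{F}}
\def\a{\mathbf a}
\def\e{\mathbf e}
\def\g{\mathbf g}
\def\u{\mathbf u}
\def\v{\mathbf v}
\def\w{\mathbf w}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}

\begin{document}
\title{A Square-Root Sparsity Threshold for\\ Restricted Eigenvalue from Stable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
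\maketitle

\begin{abstract}
Kasiviswanathan and Rudelson showed that a fixed matrix $X\in\R^{n\times d}$ of stable rank at least $2m$ acquires the Restricted Eigenvalue (RE) property when it is replaced by $X\Phi^\top\Phi$, where $\Phi\in\R^{m\times d}$ is subgaussian. This design is stored as the pair $(X\Phi^\top,\Phi)$, so for large $d$ its cost is the number of nonzeros in $\Phi$. We determine how sparse a random $\Phi$ can be. For RE of order $k$, with $m\asymp k\log d$ and $d\ge m^3$, order $\sqrt k\log d$ random signs per column are necessary and sufficient. In comparison, the restricted isometry property requires order $k\log d$. We also compute the restricted eigenvalue below the threshold, up to absolute constants. The square-root lower bound extends to every sparsity pattern with independent signs and to every nearly tight frame, whatever matrix multiplies them on the left. As applications, we obtain a Lasso bound for these designs and the order of the diameter of the section of the $\ell_1$-ball by the kernel of a sparse random matrix.
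\end{abstract}

\section{Introduction}
In sparse linear regression one observes
\begin{equation}\label{eq:model}
\y=M\theta^\star+\w,
\end{equation}
where $M\in\R^{n\times d}$ has far more columns than rows, $\w$ is noise, and $\theta^\star$ has at most $k$ nonzero coordinates. The usual $\ell_2$-error bound for the Lasso holds when $M$ satisfies the {\em restricted eigenvalue} (RE) condition of \citet{brt}. This condition asks that $M$ not shrink approximately sparse vectors. The stronger {\em restricted isometry property} (RIP) also forbids $M$ to stretch sparse vectors.

\citet{kr18} showed how to build an RE design around a given matrix $X$. Suppose that the stable rank $\sr(X)=\|X\|_\F^2/\|X\|^2$ is at least $2m$, that $\Phi$ is a normalized $m\times d$ matrix with independent subgaussian entries, and that $m\gtrsim k^2\log d$. Then $Z=X\Phi^\top\Phi$ has mean $X$, and with high probability its restricted eigenvalue is at least $\|X\|_\F/(32\sqrt m)$. The purpose of the construction is compression: one keeps only $(X\Phi^\top,\Phi)$, and a device holding a covariate $\x$ transmits only $\Phi\x$.

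How far can this compression go? If $\Phi$ has $s$ nonzeros per column, then the pair occupies $O(nm+sd)$ words, and a device spends $O(s)$ operations on each nonzero feature. Making $\Phi$ sparse increases the subgaussian norm of its normalized entries, which the theorem above treats as a constant. So the question is also one about the true dependence of that theorem on the subgaussian norm. We answer it with matching bounds.

\begin{informal}[See Theorem~\ref{thm:main}, Corollary~\ref{cor:threshold}]
Let $m$ be a large constant multiple of $k\log d$, let $d\ge m^3$, and let $\sr(X)\ge2m$. Let $\Phi$ be a sparse random sign matrix with an expected $s\gtrsim\log d+\log^9m$ nonzeros per column. Then with high probability the restricted eigenvalue of $X\Phi^\top\Phi$ is of order
\[
\frac{\|X\|_\F}{\sqrt m}\cdot\tau\log\Big(1+\frac1\tau\Big),\qquad\text{where }\ \tau=\frac{s}{\sqrt k\log d}.
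\]
In particular, it has the same order as for a dense $\Phi$ if and only if $s\gtrsim\sqrt k\log d$.
\end{informal}

\noindent\textbf{Some Key Features of this Threshold.}
First, it lies strictly between the two known thresholds for sparse matrices. Order $\log d$ nonzeros per column suffice for recovery in the $\ell_1$-norm, while RIP with this number of rows needs order $k\log d$. Thus the half of RIP that RE omits accounts for a factor $\sqrt k$ in the cost.

Second, the positive result applies to all matrices with independent standardized entries of subgaussian norm at most $K$. Order $k\log d$ rows suffice for this whole class as long as $K^2\log(eK)\lesssim\sqrt k$, and sparse signs show that this range cannot be extended.

Third, the obstruction does not come from the independent placement of the nonzeros or from the left factor $X\Phi^\top$. Consider any product $WA$ in which $A$ has $m\le d^{1/3}$ rows and independent signs, with arbitrary positions and magnitudes. If its restricted eigenvalue is comparable to its root-mean-square column norm, then $A$ has column sparsity $\Omega(\sqrt k\log d/\log m)$ (Theorem~\ref{thm:general}).

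\smallskip
\noindent\textbf{Applications to Sparse Linear Regression.}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Parameter bound with a sparse projection.} For $s\asymp\sqrt k\log d$ and noise level $\sigma$, the Lasso with design $Z$ has error $O(\sigma\sqrt{mk\log d}/\|X\|_\F)$ (Proposition~\ref{prop:lasso}). The factor $\Phi$ then has $O(\sqrt k\,d\log d)$ nonzeros.
\item[\textbf{(2)}] \textbf{A limit for every estimator.} Below the threshold, the design loses information about approximately sparse parameters. We find the order of the best possible noiseless error over the $\ell_1$-ball, for every $s\gtrsim\log d$ (Proposition~\ref{prop:section}). This is a sparse counterpart of the theorem of \citet{kashin} and \citet{gg}.
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Restricted Eigenvalue Bounds.}
For constant $K$, the matrix $\Phi$ satisfies RE with $m\asymp k\log d$ \citep{rz}. Together with a bound on the least singular value of $X\Phi^\top$, this already replaces $k^2$ by $k$ in the result of \citet{kr18}. Our contribution concerns growing $K$. Here the best earlier bound that we know is $m\gtrsim K^2\log(eK)\,k\log(d/k)$, which follows from \citet{jlpy}; their dependence on $K$ is optimal for two-sided estimates. For sparse signs it reads $s\gtrsim k\log(d/k)$. The RIP theorem of \citet{kr19} for a fixed matrix times a sparse random matrix has the same dependence on the density.

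One-sided methods are known to give RE or sparse recovery for heavy-tailed matrices that fail RIP \citep{oliveira,lm,dlr}. They rely on a small-ball or moment comparison constant, and for sparse signs these constants degenerate with the density $s/m$. For a single fixed subspace, one-sided bounds hold with very few nonzeros per column \citep{tropp,sparsestack}. In RE the support may be chosen after seeing $\Phi$, and our lower bounds exploit this freedom.

\smallskip
\noindent\textbf{Sparse Measurement Matrices.}
Expanders and sparse Bernoulli matrices give $\ell_1$-error and prediction guarantees with logarithmic column sparsity \citep{bgiks,decastro,abdalla}. \citet{nn} proved that RIP with a small distortion and $m\asymp k\log(d/k)$ forces $s\gtrsim k\log(d/k)$, unless $m$ is close to $d$. Their proof finds a sparse vector that is stretched, so it says nothing about RE. The closest negative result is due to \citet{gmm}, who found compressible vectors in the kernels of very sparse random biregular matrices with $m$ proportional to $d$.

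Several of our steps adapt earlier ideas. Processing coordinates in decreasing order of magnitude comes from the expander analysis of \citet{bgiks}. Lemma~\ref{lem:alternative} is a variant of the principle that a random polytope contains a large deterministic body \citep{lprt,gkkmr}, and we prove it by counting bases as in \citet{cs}. Grouping columns by a short list of rows follows \citet{nn}.

\subsection{Preliminaries}
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\e_j$ for the standard basis vectors, and $\theta_J$ for the restriction of $\theta$ to $J\subseteq[d]$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line; in particular, they do not depend on any subgaussian norm. Recall that $\|\xi\|_{\psi_2}=\inf\{K:\E e^{\xi^2/K^2}\le2\}$.

\begin{definition}[Restricted Eigenvalue]
For $M\in\R^{n\times d}$, $k<d$ and $\alpha>0$, let $\RE(M,k,\alpha)$ be the infimum of $\|M\theta\|/\|\theta_J\|$ over all $|J|=k$ and all $\theta\ne0$ in the cone $\|\theta_{J^c}\|_1\le\alpha\|\theta_J\|_1$.
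\end{definition}

\noindent\textbf{Sparse and Subgaussian Projections.}
Let $1\le s\le m$ and put $B=\sqrt{m/s}$. An $m\times d$ {\em sparse sign matrix} with parameter $s$ has independent entries that equal $B$ and $-B$ with probability $s/(2m)$ each, and $0$ otherwise. Their squared $\psi_2$-norm is $B^2/\log(1+B^2)$.

\begin{definition}
An $m\times d$ matrix $\Psi$ is {\em $s$-admissible} if its entries are independent, have mean $0$ and variance $1$, and satisfy $\|\Psi_{tj}\|_{\psi_2}^2\le B^2/\log(1+B^2)$.
\end{definition}

This is the class of \citet{kr18}, with the subgaussian norm $K$ expressed through $m/s\asymp K^2\log(eK)$. Throughout, $\Phi=\Psi/\sqrt m$ and
\[
L=\log d,\qquad \gamma=\frac{\sqrt{mL}}{s},\qquad \mu=\frac{L}{s\log(1+\gamma)},\qquad \nu=\frac{\|X\|_\F}{\sqrt m}.
\]
We also need $\mu_h=hL/(s\log(1+h\gamma))$ for $0<h\le1$, so that $\mu=\mu_1$. Since $x/(1+x)\le\log(1+x)\le x$,
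\begin{equation}\label{eq:mu}
\sqrt{L/m}\le\mu_h\le\sqrt{L/m}+hL/s .
\end{equation}

\section{Restricted Eigenvalue from Sparse Projections}
Our main theorem gives a bound for all admissible matrices and shows that sparse signs attain it, for every $X$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\alpha\ge1$. Let $X$ be a fixed $n\times d$ matrix, and suppose that
\[
\sr(X)\ge2m,\qquad m\ge C\alpha^2k\log d,\qquad C(\alpha\log d+\log^9m)\le s\le m .
\]
Let $\Psi$ be $s$-admissible and $Z=X\Phi^\top\Phi$. With probability at least $1-C/m$, the following hold.
\begin{enumerate}
\item[(a)] $\RE(Z,k,\alpha)\ge c\,\nu\min\{1,(\alpha\mu\sqrt k)^{-1}\}$. If $\alpha\mu\sqrt k\le c$, then $\RE(Z,k,\alpha)\ge\nu/24$.
\item[(b)] If $\Psi$ is a sparse sign matrix with parameter $s$ and $d\ge m^3$, then
\[
\RE(Z,k,\alpha)\le C\nu\min\{1,(\alpha\mu\sqrt k)^{-1}\}.
\]
\end{enumerate}
\end{theorem}

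\begin{remark}
The term $\log^9m$, which we have not optimized, is used only to handle $X$. The same bounds hold for $\RE(\Phi,k,\alpha)$ without it, with $\nu$ replaced by $1$.
\end{remark}

Substituting $m\asymp kL$ in the definition of $\mu$ gives the threshold.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}(b), let $\alpha=3$ and $m=\lceil C_0k\log d\rceil$ for a sufficiently large absolute constant $C_0$. Put $\tau=s/(\sqrt k\log d)$. With probability at least $1-C/m$,
\[
c\,\nu\,\tau\log(1+1/\tau)\le\RE(Z,k,3)\le C\nu\,\tau\log(1+1/\tau).
\]
\end{corollary}

The columns of this $Z$ have norm of order $\nu$. For a general design, we therefore compare the restricted eigenvalue with the root-mean-square column norm.

\begin{theorem}\label{thm:general}
Let $A\in\R^{m\times d}$ have at most $s$ nonzeros per column, and let $2\le k<d$ and $\alpha>0$.
\begin{enumerate}
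\item[(a)] Suppose that the entries of $A$ have fixed magnitudes and independent uniform signs, that $m\ge C$, and that $d\ge m^3$. With probability at least $1-1/d$, every matrix $W$ with $m$ columns satisfies
\[
\RE(WA,k,\alpha)\le\frac{6+24s\log m/\log d}{\alpha\sqrt k}\cdot\frac{\|WA\|_\F}{\sqrt d}.
\]
\item[(b)] Suppose that $A$ is deterministic, $\|AA^\top-I\|\le\delta\le1$, and $d\ge16m$. Then for every such $W$ and every integer $q\ge1$,
\[
\RE(WA,k,\alpha)\le\Big(4\delta^q+\frac{16(1+2s)^q}{\alpha\sqrt k}\Big)\frac{\|WA\|_\F}{\sqrt d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By conditioning, part (a) covers random patterns chosen independently of the signs, such as those of \citet{kn}. Part (b) with $q=1$ gives the requirement $s\gtrsim\sqrt k$ for nearly tight frames. For any fixed $\delta<1$, a larger $q$ gives $s\ge k^{\Omega(1)}$. We prove no lower bound for matrices that have neither independent signs nor well-conditioned rows.
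\end{remark}

\noindent\textbf{Idea of the Proof of Theorem~\ref{thm:main}.}
The stable rank condition makes $X\Phi^\top$ well conditioned, so it is enough to study $\Phi$. For (b), take one of the $s$ rows in the support of a given column. Many other columns meet that row, and a signed average of them reproduces the entry there while nearly vanishing elsewhere. Doing this for each row suggests a null vector with one unit coordinate and $\ell_1$-norm about $s$. Such a vector is incompatible with RE when $s\ll\sqrt k$. Columns that meet several of these rows at once supply the logarithmic factor. We obtain an exact null vector by duality.

For (a), two-sided concentration is unavailable, because many columns can pile up in one row. We replace the square of each coordinate of $\Psi\theta$ by a convex minorant with bounded derivative, and add the columns one at a time, largest coefficient first. Each step contributes a linear term and a nonnegative remainder. The first $r$ steps involve only $r$ columns and coefficients, so a union bound of size $d^{O(r)}$ controls their total. Summation by parts then bounds the linear terms by $C\mu\|\theta\|_1$, while the remainders add up to at least $c\|\theta\|^2$.

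\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Removing the Fixed Matrix}
The tools used in this step are stated in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:X}
Let $\sr(X)\ge2m$ and let $\Psi$ be $s$-admissible with $s\ge C\log^9m$. With probability at least $1-C/m$,
\[
\frac\nu6\|\z\|\le\|X\Phi^\top\z\|\le2\nu\|\z\|\qquad\text{for all }\z\in\R^m .
\]
\end{lemma}
\begin{proof}
We may assume that $m$ is large. Fix $U\in\R^{d\times2m}$ with orthonormal columns, and denote its rows by $\u_j^\top$. The entries of $Y=\Phi U=\sum_{t,j}\Phi_{tj}\e_t\u_j^\top$ are centered and uncorrelated, with variance $1/m$. The matrix
\[
\mathcal M=\begin{pmatrix}I_m&Y\\ Y^\top&-I_{2m}\end{pmatrix}
\]
has eigenvalues $-1$ and $\pm\sqrt{1+\lambda}$, where $\lambda$ ranges over the eigenvalues of $YY^\top$. Its Gaussian model has the same form, with independent $N(0,1/m)$ entries in place of $Y$.

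We apply Theorem~\ref{thm:bvh} with one summand for each $(t,j)$. Here $\varsigma^2=2$, $\varsigma_*^2\le1/m$ and $\Omega=\max_{t,j}|\Phi_{tj}|\|\u_j\|$. Admissibility gives $\|\Phi_{tj}\|_{\psi_2}^2\le2/s$, and so $\E\Phi_{tj}^{2p}\le(2p/s)^p$ for integers $p\ge1$. As $\|\u_j\|\le1$ and $\sum_j\|\u_j\|^2=2m$,
\[
\E\Omega^{2p}\le2m^2(2p/s)^p .
\]
Take $p=\lceil\log m\rceil$, which gives $\bar R\le C\sqrt{(\log m)/s}$. Let $R=c/\log^2m$ and $t=7\log m$, with $c$ so small that the error in Theorem~\ref{thm:bvh} is at most $0.02$. The hypothesis $s\ge C\log^9m$ ensures both the condition on $R$ in that theorem and, by Markov's inequality, $\Pr[\Omega>R]\le m^{-6}$.

With probability $1-2e^{-cm}$, the Gaussian version of $Y$ has all its singular values in $[0.4,2.43]$. The positive eigenvalues of the Gaussian model then lie in $[1.077,2.628]$, and the others are at most $-1$. Hence, outside an event of probability $Cm^{-6}$, the positive eigenvalues of $\mathcal M$ lie in $[1.057,2.648]$, and
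\begin{equation}\label{eq:good}
\tfrac19I\preceq\Phi UU^\top\Phi^\top\preceq7I .
\end{equation}
Call $U$ {\em bad} if \eqref{eq:good} fails. The entries of $Y$ have fourth moments at most $C$, so $\E\|Y\|_\F^4\le Cm^4$. By Cauchy--Schwarz, $\E[\|\Phi U\|^2;\,U\text{ bad}]\le C/m$.

The eigenvalues of $2X^\top X/\nu^2$ lie in $[0,1]$ and sum to $2m$. Any such vector is a convex combination of $0/1$ vectors with $2m$ ones. Therefore $X^\top X=\frac{\nu^2}{2}\sum_l\omega_lU_lU_l^\top$ for convex weights $\omega_l$ and fixed matrices $U_l$ as above. By Markov's inequality, with probability $1-C/m$,
\[
\sum_{U_l\text{ bad}}\omega_l\le\frac12\qquad\text{and}\qquad\sum_{U_l\text{ bad}}\omega_l\|\Phi U_l\|^2\le1 .
\]
On this event, $(\nu^2/36)I\preceq\Phi X^\top X\Phi^\top\preceq4\nu^2I$.
\end{proof}

\subsubsection{Bounds for a Fixed Column}
The next lemma controls the linear term and the remainder in a single step.

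\begin{lemma}\label{lem:column}
Let $\psi$ be a column of an $s$-admissible matrix, where $d\ge3$ and $s\ge L$. Let $0<h\le1$.
\begin{enumerate}
\item[(a)] If $\|\g\|_\infty\le hB$ and $\|\g\|\le\sqrt m$, then
$\displaystyle\E\exp\Big(\frac{L}{3\mu_h}\cdot\frac{|\langle\g,\psi\rangle|}{m}\Big)\le d$.
\item[(b)] If $T\subseteq[m]$, $|T|\ge m/2$ and $Q=\frac1m\sum_{t\in T}\psi_t^2\mathbf 1[|\psi_t|\le3B]$, then
$\E\exp\big(\frac s9(\frac18-Q)\big)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b=\log(1+B^2)\ge\log2$ and $\xi=|\psi_t|/B$, so that $\E e^{b\xi^2}\le2$. The function $x^2e^{-b(x^2-x)}$ decreases on $[3,\infty)$. Hence
\begin{equation}\label{eq:tail}
\E[\psi_t^2e^{b\xi};\,\xi>3]\le\frac{18B^2}{(1+B^2)^6}\le\frac12 .
\end{equation}

(a) For $|\lambda|\le b/B$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ and \eqref{eq:tail} give
\[
\E e^{\lambda\psi_t}\le1+\frac{\lambda^2}{2}\Big(e^{3|\lambda|B}+\frac12\Big)\le\exp\big(\lambda^2e^{3|\lambda|B}\big).
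\]
Let $\kappa=\frac13\log(1+h\gamma)$. Since $\gamma=B\sqrt{L/s}\le B^2$, we have $\kappa\le b$. The coefficient of $\psi_t$ in the exponent is $\lambda_t=Lg_t/(3\mu_hm)=\kappa g_t/(hB^2)$, and $|\lambda_t|\le\kappa/B$. Using $(1+x)\log^2(1+x)\le x^2$ for $x\ge0$, we obtain
\[
\log\E\exp\Big(\pm\sum_t\lambda_t\psi_t\Big)\le\frac{\kappa^2e^{3\kappa}m}{h^2B^4}\le\frac{\gamma^2m}{9B^4}=\frac L9 .
\]
Adding the bounds for the two signs gives $2d^{1/9}\le d$.

(b) The variables $V_t=\psi_t^2\mathbf 1[|\psi_t|\le3B]/(9B^2)$ lie in $[0,1]$, and $\E V_t\ge1/(18B^2)$ by \eqref{eq:tail}. As $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E e^{-sQ/9}=\prod_{t\in T}\E e^{-V_t}\le e^{-|T|/(36B^2)}\le e^{-s/72}.\qedhere
\]
\end{proof}

\subsubsection{Net Argument over Ordered Lists}
Define $N_h(\theta)=\sum_j\min\{\theta_j^2,h|\theta_j|\}$ and $c_1=1/21000$. The following proposition is the main step in part (a).

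\begin{proposition}\label{prop:net}
Let $\Psi$ be $s$-admissible, where $d\ge3$ and $CL\le s\le m\le d$. Fix $h\in[1/B,1]$. With probability at least $1-3/d$, every $\theta\in\R^d$ with $N_h(\theta)\ge1$ and $\|\theta\|_1\le c_1/\mu_h$ satisfies $\|\Phi\theta\|\ge1/4$.
\end{proposition}
\begin{proof}
Let $H$ be the Huber function
\[
H(z)=\begin{cases}z^2,&|z|\le5hB,\\ 10hB|z|-25h^2B^2,&|z|>5hB.\end{cases}
\]
It is convex and satisfies $H(z)\le z^2$, $|H'|\le10hB$ and $(H')^2\le4H$. If $|z|\le2hB$, then $H''=2$ within distance $3hB$ of $z$. Therefore, for all $\zeta\in\R$,
\begin{equation}\label{eq:curvature}
H(z+\zeta)-H(z)-H'(z)\zeta\ge\min\{\zeta^2,3hB|\zeta|\}.
\end{equation}

\smallskip\noindent\textbf{Step 1: Bounds for all lists.}
Let $\Gamma=d^{-2}\mathbb Z\cap[-d,d]$. A {\em list} of length $r$ is a sequence $(i_1,x_1),\dots,(i_r,x_r)$ with distinct $i_j\in[d]$ and with $x_j\in\Gamma$. There are at most $(3d^4)^r$ such lists. Writing $\psi_i$ for the $i$th column of $\Psi$, we associate with a list the quantities
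\[
S^j=\sum_{l\le j}x_l\psi_{i_l},\qquad F_j=\frac1m\sum_{t=1}^mH(S^j_t),\qquad \g^j=\frac{H'(S^j)}{10\max\{1,\sqrt{F_j}\}},
\]
where $S^0=0$ and $H'$ acts on each coordinate. The properties of $H$ give $\|\g^j\|_\infty\le hB$ and $\|\g^j\|\le\sqrt m$. Let $T_j$ consist of the $\lceil m/2\rceil$ rows with the smallest $|S^{j-1}_t|$, with ties broken by index, and set
\[
\eta_j=\frac1m\langle\g^{j-1},\psi_{i_j}\rangle,\qquad Q_j=\frac1m\sum_{t\in T_j}\Psi_{ti_j}^2\mathbf 1[|\Psi_{ti_j}|\le3B].
\]
Both depend only on the first $j$ pairs of the list and their columns.

For a fixed list, $\g^{j-1}$ and $T_j$ are determined by $\psi_{i_1},\dots,\psi_{i_{j-1}}$, and $\psi_{i_j}$ is independent of these columns. Applying Lemma~\ref{lem:column} conditionally at each step, and then Markov's inequality, gives
\[
\Pr\Big[\sum_{j\le r}|\eta_j|>21\mu_hr\Big]\le d^{-6r},\qquad
\Pr\Big[\sum_{j\le r}Q_j<\Big(\frac18-\frac{54L}{s}\Big)r\Big]\le d^{-6r}.
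\]
The hypotheses force $d$ to be large, so $\sum_{r\ge1}(3d^4)^rd^{-6r}\le1/d$. With probability $1-2/d$, every list of every length $r$ therefore satisfies
\begin{equation}\label{eq:prefix}
\sum_{j\le r}|\eta_j|\le21\mu_hr,\qquad\sum_{j\le r}Q_j\ge\frac r9 .
\end{equation}
Since $\E\|\Phi\|_\F^2=d$, we also have $\|\Phi\|\le d$ with probability $1-1/d$. Assume these events from now on.

\smallskip\noindent\textbf{Step 2: Summation by parts.}
Let $\theta$ be as in the statement. By \eqref{eq:mu}, $\|\theta\|_\infty\le\sqrt m\le d$. Round its coordinates toward zero to get $\tilde\theta\in\Gamma^d$. Then
\[
\|\tilde\theta\|_1\le c_1/\mu_h,\qquad N_h(\tilde\theta)\ge1-2/d,\qquad\|\Phi(\theta-\tilde\theta)\|\le d^{-1/2}.
\]
Arrange all coordinates of $\tilde\theta$ in a list with $|x_1|\ge\dots\ge|x_d|$. Every prefix is a list and satisfies \eqref{eq:prefix}. Both $|x_j|$ and $\min\{x_j^2,h|x_j|\}$ are nonincreasing in $j$, so summation by parts yields
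\begin{equation}\label{eq:abel}
10\sum_j|x_j||\eta_j|\le210\mu_h\|\tilde\theta\|_1\le0.01,\qquad
\sum_j\min\{x_j^2,h|x_j|\}Q_j\ge\frac{N_h(\tilde\theta)}9\ge0.1 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Adding the increments.}
By convexity,
\[
F_j-F_{j-1}=10\max\{1,\sqrt{F_{j-1}}\}\,x_j\eta_j+D_j\qquad\text{with }D_j\ge0 .
\]
Let $F^*=\max_jF_j$. If $F^*>1$, we sum the increments after the maximum is attained. By \eqref{eq:abel}, $F_d\ge F^*-0.01\sqrt{F^*}\ge0.99$.

If $F^*\le1$, then at every step at most $m/4$ rows have $|S^{j-1}_t|>2$. Thus $|S^{j-1}_t|\le2\le2hB$ on $T_j$. When $|\Psi_{ti_j}|\le3B$, the right-hand side of \eqref{eq:curvature} at $\zeta=x_j\Psi_{ti_j}$ is at least $\min\{x_j^2,h|x_j|\}\Psi_{ti_j}^2$. Hence $D_j\ge\min\{x_j^2,h|x_j|\}Q_j$, and \eqref{eq:abel} gives $F_d\ge0.09$.

In both cases $\|\Phi\tilde\theta\|^2\ge F_d\ge0.09$, so $\|\Phi\theta\|\ge0.3-d^{-1/2}\ge1/4$.
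\end{proof}

Every unit vector has $N_1(\theta)=1$. The case $h=1$ therefore shows that, with probability at least $1-3/d$,
\begin{equation}\label{eq:l2l1}
\|\theta\|\le\max\big\{4\|\Phi\theta\|,\ \mu\|\theta\|_1/c_1\big\}\qquad\text{for all }\theta\in\R^d .
\end{equation}

\subsubsection{Peaked Vectors in the Kernel}
We turn to part (b). A null vector with one large coordinate need not lie in the RE cone, but a short perturbation moves it there.

\begin{lemma}\label{lem:pad}
Let $M$ have $d$ columns, let $2\le k<d$, and let $\v\in\R^d$ have a coordinate $v_i=1$. Then
\[
\RE(M,k,\alpha)\le\|M\v\|+\frac{2\|\v\|_1}{\alpha\sqrt k}\cdot\frac{\|M\|_\F}{\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $J_0$ index the $k-1$ shortest columns other than the $i$th, and let $J=J_0\cup\{i\}$. Let $\z$ have entries $\pm\|\v\|_1/(\alpha(k-1))$ on $J_0$ and zeros elsewhere. By averaging, the signs can be chosen so that
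\[
\|M\z\|\le\frac{\|\v\|_1\|M\|_\F}{\alpha\sqrt{(k-1)(d-1)}}\le\frac{2\|\v\|_1\|M\|_\F}{\alpha\sqrt{kd}} .
\]
By the triangle inequality, one of the vectors $\theta=\v\pm\z$ has $\|\theta_J\|_1\ge\|\z\|_1=\|\v\|_1/\alpha\ge\|\theta_{J^c}\|_1/\alpha$. It lies in the cone, and $\|\theta_J\|\ge|\theta_i|=1$.
\end{proof}

If no such null vector exists, then some linear functional is large on one column and is unlikely to be large on a fresh one.

\begin{lemma}\label{lem:alternative}
Let $A$ have independent columns $\a_1,\dots,\a_d\in\R^m$, where $d\ge3$, and fix $\Lambda>0$. For deterministic $\u\in\R^m$, define $p_j(\u)=\Pr[|\langle\u,\a_j\rangle|>1]$. With probability at least $1-1/d$, each $i\in[d]$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] Some $\v\in\ker A$ has $v_i=1$ and $\|\v\|_1\le1+\Lambda$.
\item[(ii)] Some $\u\in\R^m$ has $\langle\u,\a_i\rangle\ge\Lambda$ and $\sum_{j=1}^dp_j(\u)\le5mL$.
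\end{enumerate}
\end{lemma}
\begin{proof}
For $J\subseteq[d]\setminus\{i\}$, let $\u_{i,J}$ be the point of least norm in the polyhedron
\[
P_{i,J}=\{\u:\ \langle\u,\a_i\rangle\ge\Lambda,\ |\langle\u,\a_j\rangle|\le1\text{ for }j\in J\},
\]
whenever it is nonempty. Condition on the columns in $J\cup\{i\}$, which determine $\u_{i,J}$. The probability that $|\langle\u_{i,J},\a_j\rangle|\le1$ for all remaining $j$ is at most $\exp(-\sum_{j\notin J\cup\{i\}}p_j(\u_{i,J}))$. There are at most $d^{m+1}$ pairs $(i,J)$ with $|J|\le m$. So with probability $1-1/d$, every such $\u_{i,J}$ that belongs to $P_{i,[d]\setminus\{i\}}$ satisfies
\[
\sum_{j=1}^dp_j(\u_{i,J})\le(m+2)L+m+1\le5mL .
\]

Suppose that (i) fails. Then $\a_i\notin\Lambda\conv(\pm\a_j:j\ne i)$, and separation shows that $P_{i,[d]\setminus\{i\}}$ is nonempty. Its point of least norm is a nonnegative combination of the inward normals of the active constraints. By Carath\'eodory's theorem for cones, $m$ of these normals suffice. The point therefore equals $\u_{i,J}$ for some $|J|\le m$, and (ii) holds.
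\end{proof}

\begin{proposition}\label{prop:kernel}
Let $\Psi$ be a sparse sign matrix with $m\ge2$, $d\ge m^3$, $CL\le s\le m$ and $\gamma\ge1$. With probability at least $1-2/d$, there is $\v\in\ker\Phi$ with $v_1=1$ and $\|\v\|_1\le144/\mu$.
\end{proposition}
\begin{proof}
Set
\[
\ell=\Big\lceil\frac{L}{24\log(1+\gamma)}\Big\rceil,\qquad\Lambda=\frac{5s}{\ell}.
\]
Then $1\le\ell\le L\le s$ and $1+\Lambda\le6s/\ell\le144/\mu$. By the Chernoff bound, with probability $1-de^{-s/3}\ge1-1/d$ every column has at most $2s$ nonzeros. Assume this event and that of Lemma~\ref{lem:alternative} for $A=\Phi$. It remains to rule out alternative (ii) for $i=1$.

Let $\u$ satisfy $\langle\u,\Phi\e_1\rangle\ge\Lambda$. For $E\subseteq[m]$, put $\omega(E)=\sum_{t\in E}|u_t|/\sqrt s$. Choose a set $T$ containing the support of $\Phi\e_1$, with $s\le|T|\le2s$. Then $\omega(T)\ge\Lambda$. With $\u$ and $T$ fixed, we estimate $p(\u)=\Pr[|\langle\u,\phi\rangle|>1]$ for a fresh column $\phi$.

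The set $T$ contains $\ell$ disjoint groups of size $\lfloor|T|/\ell\rfloor\ge s/(2L)$. The support of $\phi$ meets each group independently, with probability at least $1-e^{-1/(2\gamma^2)}\ge1/(4\gamma^2)$. So it has at least $\ell$ elements in $T$ with probability at least $(4\gamma^2)^{-\ell}$.

Conditionally on having at least $\ell$ elements there, select $\ell$ of them uniformly. By symmetry this gives a uniform $\ell$-subset $E$ of $T$. The variable $\omega(E)$ lies in $[0,\omega(T)]$ and has mean $\ell\omega(T)/|T|\ge5/2$. It therefore reaches half its mean, and exceeds $1$, with probability at least $\ell/(2|T|)\ge1/(4s)$.

Finally, whatever the signs outside $E$ are, some choice of the signs on $E$ gives $|\langle\u,\phi\rangle|\ge\omega(E)$. Altogether,
\[
p(\u)\ge\frac{(8\gamma^2)^{-\ell}}{4s}\ge\frac{d^{-1/6}}{32s\gamma^2}\ge\frac{d^{-1/6}}{32m}.
\]
Here we used $(8\gamma^2)^{\ell-1}\le(1+\gamma)^{4(\ell-1)}\le d^{1/6}$ and $s\gamma^2=mL/s\le m$. Since $m^2\le d^{2/3}$ and $d$ is large, $d\,p(\u)>5mL$. This rules out (ii).
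\end{proof}

\subsubsection{Finishing the Proof of Theorem~\ref{thm:main}}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The stable rank condition implies $d\ge2m$. By Lemma~\ref{lem:X}, we may assume that
\begin{equation}\label{eq:transfer}
\frac\nu6\|\Phi\theta\|\le\|Z\theta\|\le2\nu\|\Phi\theta\|\qquad\text{for all }\theta .
\end{equation}

(a) Assume \eqref{eq:l2l1}, and let $\theta\neq0$ lie in the cone of a set $J$ of size $k$. Then $\|\theta\|_1\le2\alpha\|\theta_J\|_1\le2\alpha\sqrt k\|\theta\|$. If $2\alpha\mu\sqrt k<c_1$, then \eqref{eq:l2l1} forces $\|\Phi\theta\|\ge\|\theta\|/4$, which proves the second assertion.

For the first, also apply Proposition~\ref{prop:net} with $h=\max\{1/B,1/\sqrt k\}$. Scale $\theta$ so that $\|\theta_J\|_1=2\sqrt k$. Summing the inequality $\min\{z^2,h|z|\}\ge|z|/\sqrt k-1/k$ over $J$ gives $N_h(\theta)\ge1$. Moreover, \eqref{eq:mu} and $L/(sB)\le\sqrt{L/m}$ give
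\[
\mu_h\|\theta\|_1\le4\alpha\sqrt k\,\mu_h\le8\alpha\sqrt{kL/m}+4\alpha L/s\le c_1 .
\]
Thus $\|\Phi\theta\|\ge1/4$. Undoing the scaling and using \eqref{eq:l2l1}, we find that throughout the cone
\begin{equation}\label{eq:cone}
\|\theta_J\|_1\le8\sqrt k\,\|\Phi\theta\|,\qquad\|\theta\|\le C\max\{1,\alpha\mu\sqrt k\}\,\|\Phi\theta\|.
\end{equation}
With \eqref{eq:transfer}, this proves (a).

(b) As above, with probability $1-1/d$ all columns of $\Phi$ have norm at most $\sqrt2$. Testing a basis vector then gives $\RE(\Phi,k,\alpha)\le\sqrt2$. If $\gamma<1$, then $\mu\le2\sqrt{L/m}$ by \eqref{eq:mu}, so $\alpha\mu\sqrt k\le1$ and this bound is enough. If $\gamma\ge1$, Proposition~\ref{prop:kernel} and Lemma~\ref{lem:pad} also give $\RE(\Phi,k,\alpha)\le C/(\alpha\mu\sqrt k)$. Now apply \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}[\textbf{Proof of part (a)}]
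Let $\ell=\lfloor L/(2\log(2m))\rfloor$ and $\Lambda=2+2s/\ell$. Then $\ell\ge1$, $\ell\ge L/(6\log m)$ and $(2m)^\ell\le\sqrt d$. Assume the event of Lemma~\ref{lem:alternative}. If alternative (i) holds for some $i$, we obtain $\v\in\ker A$ with $v_i=1$ and $\|\v\|_1\le3+12s\log m/L$. Lemma~\ref{lem:pad} then proves the claim for every $W$.

Otherwise each $i$ has a vector $\u^i$ as in (ii). The weights $\omega^i_t=|u^i_tA_{ti}|$ sum to at least $\Lambda$, and at most $s$ of them are nonzero. Hence
\[
\sum_t\lfloor\ell\omega^i_t/2\rfloor\ge\ell\Lambda/2-s=\ell .
\]
Assign to $i$ a sequence of $\ell$ rows in which each row $t$ occurs at most $\ell\omega^i_t/2$ times. Some sequence $(t_1,\dots,t_\ell)$ is assigned to a set $\mathcal I$ of at least $d/m^\ell$ columns. All these columns are nonzero on $E=\{t_1,\dots,t_\ell\}$.

Choose $i\in\mathcal I$ minimizing $\prod_{r=1}^\ell|A_{t_ri}|$. For every $j\in\mathcal I$, the inequality of arithmetic and geometric means gives
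\[
\sum_{t\in E}|u^i_tA_{tj}|=\sum_{t\in E}\omega^i_t\frac{|A_{tj}|}{|A_{ti}|}\ge\frac2\ell\sum_{r=1}^\ell\frac{|A_{t_rj}|}{|A_{t_ri}|}\ge2 .
\]
For a fresh copy of column $j$ and any signs outside $E$, some choice of the signs on $E$ thus makes its inner product with $\u^i$ at least $2$ in absolute value. So $p_j(\u^i)\ge2^{-\ell}$, and
\[
\sum_jp_j(\u^i)\ge\frac{d}{(2m)^\ell}\ge\sqrt d>5mL ,
\]
because $m\le d^{1/3}$ and $d$ is large. This contradicts (ii).
\end{proof}

\begin{proof}[\textbf{Proof of part (b)}]
Let $P=(I-A^\top A)^q$. We show that some column of $P$ is suitable for Lemma~\ref{lem:pad}.

First, $d-m$ eigenvalues of $P$ equal $1$, and the others lie in $[-1,1]$. So the numbers $1-P_{ii}$ are nonnegative and sum to at most $2m\le d/8$.

Second, let $|A|$ be the entrywise absolute value of $A$. Each row of $A$ has squared norm at most $2$, so Cauchy--Schwarz gives
\[
\big\||A|\x\big\|^2\le2\sum_t\sum_{j:A_{tj}\ne0}x_j^2\le2s\|\x\|^2 .
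\]
The entries of $P$ are bounded in absolute value by those of $(I+|A|^\top|A|)^q$. Hence $\sum_i\|P\e_i\|_1\le d(1+2s)^q$.

Third, $AP=(I-AA^\top)^qA$, so
\[
\|WAP\|_\F^2=\tr\big(W(I-AA^\top)^{2q}AA^\top W^\top\big)\le\delta^{2q}\|WA\|_\F^2 .
\]
By Markov's inequality, each of the bounds
\[
P_{ii}\ge\tfrac12,\qquad\|P\e_i\|_1\le4(1+2s)^q,\qquad\|WAP\e_i\|\le2\delta^q\|WA\|_\F/\sqrt d
\]
fails for at most $d/4$ indices. Choose $i$ satisfying all three, and apply Lemma~\ref{lem:pad} to $\v=P\e_i/P_{ii}$.
\end{proof}

\section{Applications to Sparse Linear Regression}
In this section $\Psi$ is a sparse sign matrix. We first bound the error of the Lasso, and then give a limit that applies to all estimators.

\subsection{Application 1: The $\ell_2$-error with a Sparse Projection}
\begin{proposition}\label{prop:lasso}
Assume the hypotheses of Theorem~\ref{thm:main} with $\alpha=3$. In the model \eqref{eq:model} with $M=Z$, let $\theta^\star$ be $k$-sparse. Let $\w$ be independent of $\Phi$, with independent centered entries of $\psi_2$-norm at most $\sigma$. Put $\lambda=C\sigma\nu\sqrt{\log d}$. With probability at least $1-C/m$, every minimizer $\hat\theta$ of $\frac12\|\y-Z\theta\|^2+\lambda\|\theta\|_1$ satisfies
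\[
\|\hat\theta-\theta^\star\|\le C\max\{1,\mu\sqrt k\}\,\frac{\sigma\sqrt{mk\log d}}{\|X\|_\F}.
\]
The maximum is at most $2$ when $s\ge\sqrt k\log d$.
\end{proposition}
\begin{proof}
Work on the events \eqref{eq:transfer} and \eqref{eq:cone}, and assume that the columns of $\Phi$ have norm at most $\sqrt2$. Then those of $Z$ have norm at most $3\nu$, and a union bound gives $\|Z^\top\w\|_\infty\le\lambda/2$ with probability $1-1/d$. Let $\Delta=\hat\theta-\theta^\star$, and let $J$ be a set of size $k$ containing the support of $\theta^\star$. Comparing the objective at $\hat\theta$ and $\theta^\star$, as in \citet{brt}, gives
\[
\|Z\Delta\|^2\le3\lambda\|\Delta_J\|_1-\lambda\|\Delta_{J^c}\|_1 .
\]
So $\Delta$ lies in the cone. By \eqref{eq:transfer} and the first part of \eqref{eq:cone}, $\|\Phi\Delta\|\le C\lambda\sqrt k/\nu^2$. The second part of \eqref{eq:cone} gives the error bound, and \eqref{eq:mu} gives the last assertion.
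\end{proof}

\subsection{Application 2: Recovering Approximately Sparse Parameters}
A small restricted eigenvalue does not by itself show that estimation fails, and we do not claim that Proposition~\ref{prop:lasso} is sharp below the threshold. Over the $\ell_1$-ball, however, the loss is unavoidable. Define the best noiseless error of a design $M$ by
\[
\mathcal E(M)=\inf_{\mathcal D}\ \sup_{\|\theta\|_1\le1}\|\mathcal D(M\theta)-\theta\|,
\]
where the map $\mathcal D$ is arbitrary and may depend on $M$.

\begin{proposition}\label{prop:section}
Let $m\ge2$, $d\ge m^3$ and $C\log d\le s\le m$. With probability at least $1-5/d$,
\[
\mathcal E(\Phi)\ \asymp\ \sup_{0\ne\v\in\ker\Phi}\frac{\|\v\|}{\|\v\|_1}\ \asymp\ \frac{\log d}{s\log\big(1+\sqrt{m\log d}/s\big)}=\mu ,
\]
with absolute implied constants. On the same event, $\mathcal E(X\Phi^\top\Phi)\ge c\mu$ for every $X$.
\end{proposition}
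\begin{proof}
Call the supremum $\varrho$. For $0\ne\v\in\ker\Phi$, the parameters $\pm\v/\|\v\|_1$ produce the same observation, so $\mathcal E(\Phi)\ge\varrho$. The same reasoning applies to $X\Phi^\top\Phi$. Returning any point of the $\ell_1$-ball that is consistent with the observation gives $\mathcal E(\Phi)\le2\varrho$.

By \eqref{eq:l2l1}, $\varrho\le\mu/c_1$. If $\gamma\ge1$, Proposition~\ref{prop:kernel} gives $\varrho\ge\mu/144$. If $\gamma<1$, then $\mu\le2\sqrt{L/m}$, and the Garnaev--Gluskin bound in Appendix~\ref{app:tools} gives $\varrho\ge c\sqrt{L/m}$.
\end{proof}

\begin{remark}
The best error among all $m\times d$ matrices is of order $\sqrt{(\log d)/m}$ in this range. Sparse random signs attain it if and only if $s\gtrsim\sqrt{m\log d}$, the geometric mean of the column sparsities of a dense matrix and an expander.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Abdalla(2024)]{abdalla} P.~Abdalla. Robust sparse recovery with sparse Bernoulli matrices via expanders. \emph{Applied and Computational Harmonic Analysis}, 2024.
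\bibitem[Beretta et~al.(2026)]{sparsestack} L.~Beretta, S.~Bombari, M.~Glasgow, R.~A. Meyer, K.~Shin, and D.~P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
\bibitem[Berinde et~al.(2008)]{bgiks} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton}, 2008.
\bibitem[Bickel et~al.(2009)]{brt} P.~Bickel, Y.~Ritov, and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 2009.
\bibitem[Brailovskaya and van Handel(2024)]{bvh} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 2024. arXiv:2201.05142.
\bibitem[Clarkson and Shor(1989)]{cs} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry}, 1989.
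\bibitem[Davidson and Szarek(2001)]{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem[de~Castro(2014)]{decastro} Y.~de~Castro. Optimal designs for Lasso and Dantzig selector using expander codes. \emph{IEEE Transactions on Information Theory}, 2014.
\bibitem[Dirksen et~al.(2018)]{dlr} S.~Dirksen, G.~Lecu\'e, and H.~Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem[Garnaev and Gluskin(1984)]{gg} A.~Garnaev and E.~Gluskin. The widths of a Euclidean ball. \emph{Doklady Akademii Nauk SSSR}, 1984.
\bibitem[Gu\'edon et~al.(2022)]{gkkmr} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson, and H.~Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. \emph{Communications in Contemporary Mathematics}, 2022.
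\bibitem[Guruswami et~al.(2022)]{gmm} V.~Guruswami, P.~Manohar, and J.~Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. In \emph{CCC}, 2022.
\bibitem[Jeong et~al.(2022)]{jlpy} H.~Jeong, X.~Li, Y.~Plan, and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Communications on Pure and Applied Mathematics}, 2022.
\bibitem[Kane and Nelson(2014)]{kn} D.~Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{Journal of the ACM}, 2014.
\bibitem[Kashin(1977)]{kashin} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izvestiya Akademii Nauk SSSR, Ser.\ Mat.}, 1977.
\bibitem[Kasiviswanathan and Rudelson(2018)]{kr18} S.~Kasiviswanathan and M.~Rudelson. Restricted eigenvalue from stable rank with applications to sparse linear regression. In \emph{COLT}, 2018. arXiv:1707.08092.
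\bibitem[Kasiviswanathan and Rudelson(2019)]{kr19} S.~Kasiviswanathan and M.~Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.
\bibitem[Lecu\'e and Mendelson(2017)]{lm} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{Journal of the European Mathematical Society}, 2017.
\bibitem[Litvak et~al.(2005)]{lprt} A.~Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Advances in Mathematics}, 2005.
\bibitem[Nelson and Nguyen(2013)]{nn} J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In \emph{STOC}, 2013. arXiv:1211.0995.
\bibitem[Oliveira(2016)]{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 2016.
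\bibitem[Rudelson and Zhou(2013)]{rz} M.~Rudelson and S.~Zhou. Reconstruction from anisotropic random measurements. \emph{IEEE Transactions on Information Theory}, 2013.
\bibitem[Tropp(2025)]{tropp} J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
\end{thebibliography}

\appendix
\section{Additional Preliminaries}\label{app:tools}
\noindent\textbf{Background on Universality.}
Let $\mathcal M=\mathcal M_0+\sum_i\mathcal M_i$, where $\mathcal M_0$ is a fixed self-adjoint $N\times N$ matrix and the other summands are independent, centered and self-adjoint. Its {\em Gaussian model} $\mathcal G$ is the self-adjoint Gaussian matrix whose entries have the same means and covariances. Set $\Omega=\max_{i\ge1}\|\mathcal M_i\|$ and
\[
\varsigma^2=\|\E(\mathcal M-\mathcal M_0)^2\|,\qquad
\varsigma_*^2=\sup_{\|\u\|=\|\v\|=1}\E|\langle\u,(\mathcal M-\mathcal M_0)\v\rangle|^2,\qquad
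\bar R^2=\E\Omega^2 .
\]

\begin{theorem}[{\citealp[Section 2.2.1, unbounded case]{bvh}}]\label{thm:bvh}
Let $d_{\mathrm H}$ be the Hausdorff distance between the spectra of $\mathcal M$ and $\mathcal G$. For all $t\ge0$ and $R\ge\sqrt{\bar R\varsigma}+\sqrt2\,\bar R$,
\[
\Pr\Big[d_{\mathrm H}>C\big(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big)\ \text{ and }\ \Omega\le R\Big]\le Ne^{-t}.
\]
\end{theorem}

\noindent\textbf{Background on Gaussian Matrices.}
For $N\ge m$, all $m$ singular values of an $m\times N$ standard Gaussian matrix lie in $[\sqrt N-\sqrt m-t,\sqrt N+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}.

\smallskip
\noindent\textbf{Background on Sections of the $\ell_1$-Ball.}
For $m<d$, every subspace of $\R^d$ of codimension at most $m$ contains a vector $\v\ne0$ with $\|\v\|\ge c\min\{1,\sqrt{\log(ed/m)/m}\}\,\|\v\|_1$ \citep{gg}.

\end{document}
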